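# The Transit Period of the Multi-dimensional Adaptive Robbins-Monro Procedure with Power-Law Forgetting

Claude

*Autonomous unpublished manuscript*

The extended adaptive Robbins-Monro procedure of Maeda and Kawamura lets the gain matrix forget old observations of the Hessian, in the hope of shortening the transit period. We determine how much can be gained when the step size is $1/t$ and the forgetting rate is a power law of order $t^{-\lambda}$, $1/2<\lambda<1$. The functions are strongly convex, with Lipschitz Hessian and condition number $\kappa$. In dimension three or more, the worst-case number of steps from distance $R$ to distance 1 grows as $R\to\infty$ with an exponent between $(2-\lambda)/(1-\lambda+C_0/\kappa)$ and $(2-\lambda)/(1-\lambda+1/\kappa)$. Here $C_0$ is an absolute constant and $\kappa\ge C_0$. In dimension one, the exponent is exactly $2\kappa/(\kappa+1)$. The lower bound comes from a convex function which holds the iterates on an attracting helix.

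## 1. Introduction

This paper gives lower and upper bounds for the transit period of the adaptive Robbins-Monro procedure (ARM procedure) with forgetting. The ARM procedure is the Robbins-Monro procedure¹⁾ with an estimated Hessian as its gain matrix. It is due to Venter²⁾ in one dimension and to Nevel'son and Khas'minskii³⁾ in several. Maeda and Kawamura⁴⁾ replaced the time average of the observed Hessians by an average with a general forgetting rate $a_t$. They studied convergence, and suggested that this freedom could improve the transit period.

Let $a_t$ be of order $t^{-\lambda}$ with $1/2<\lambda<1$. The gain matrix is then revised much faster than the parameter, whose step size is $1/t$. The two-time-scale method⁵⁾ suggests that the parameter follows Newton's flow, so that an initial error $R$ decays like $R/t$. In contrast, a badly matched constant gain gives only $Rt^{-1/\kappa}$ (compare Reference 6)).

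We show that in three dimensions the adaptive gain can be almost as slow as this constant gain. For large $\kappa$, we construct a function on which the error is of order $Rt^{-\gamma}$, with $\gamma\le C_0/\kappa$, until it has fallen to the order of $ta_t$. The example persists under small observation noise. We also show that Newton's rate always sets in at this level. In one dimension the slow phase must end much earlier.

The closest earlier results are upper bounds. Na, Dereziński and Mahoney⁷⁾ and Jiang, Dereziński and Mokhtari⁸⁾ bound the delay caused by old Hessians under weighted averaging, with exact gradients and a line search. For noisy gradients, Reference 9) gives asymptotic rates, and Reference 10) gives finite-time bounds for step sizes which decay more slowly than $1/t$. We know of no earlier lower bound for the transit period under power-law forgetting.

Prescribing the derivatives at separated iterates and interpolating is the method of Cartis, Gould and Toint¹¹⁾. We use it in one dimension and for the first few steps of the main example. It fails once the steps are short, because the Hessian is Lipschitz, and the helix overcomes this. Other convex counterexamples built around prescribed trajectories are found in Reference 12). Our stability arguments are classical Floquet theory and averaging¹³⁾.

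## 2. The ARM Procedure with Forgetting

Let $J$ be a function on $\mathbb R^n$ with gradient $f$, Hessian $H$ and minimizer $x_*$. Let $e^i$ be the $i$-th coordinate vector. At step $t$ we observe

$$z_t^{\pm i}=f(x_t\pm c_te^i)+\psi_t^{\pm i}\qquad(i=1,\dots,n),$$

and form the matrices $Z_t^\pm=(z_t^{\pm1},\dots,z_t^{\pm n})$. The procedure of Reference 4), with $b_t=1-a_t$, is

$$x_{t+1}=x_t-\frac1tK_t^{-1}\frac{\sum_i(z_t^{+i}+z_t^{-i})}{2n},\tag{1}$$

$$H_{t+1}=(1-a_t)H_t+a_t\frac{Z_t^+-Z_t^-}{2c_t},\qquad K_t=\begin{cases}H_t&\text{if }H_t>K_{\min},\\K_{\min}&\text{otherwise.}\end{cases}\tag{2}$$

Matrix inequalities refer to quadratic forms. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

It is convenient to separate the exact derivatives from the errors. Define $G_t$, $N_t$ and $\xi_t$ by $G_1=H_1$ and

$$\begin{gathered}G_{t+1}=(1-a_t)G_t+a_tH(x_t),\qquad H_t=G_t+N_t,\\ x_{t+1}=x_t-t^{-1}K_t^{-1}\{f(x_t)+\xi_t\}.\end{gathered}\tag{3}$$

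The *transit period* $T(R)$ is the least integer $T$ such that

$$\mathrm P(|x_t-x_*|\le1)\ge1/2\quad\text{for every }t\ge T$$

holds for all functions, noises and initial values which satisfy $|x_1-x_*|\le R$ and the conditions below.

## 3. The Transit Theorem

The positive numbers $h_{\min}<h_{\max}$, $L$, $\sigma$, the matrix $K_{\min}$ and the coefficients are fixed. We put $\kappa=h_{\max}/h_{\min}$.

**Condition**

(A1) $J$ is of class $C^2$, $h_{\min}I\le H(x)\le h_{\max}I$, and $\|H(x)-H(x')\|\le L|x-x'|$.

(A2) $H_1$ and $K_{\min}$ are symmetric, and $0<K_{\min}<h_{\min}I\le H_1\le h_{\max}I$.

(B1) The $\psi_t^{\pm i}$ are independent, with mean zero and $\mathrm E|\psi_t^{\pm i}|^2\le\sigma^2$.

(C1) $a_t=A_1(t+A_2)^{-\lambda}$, where $1/2<\lambda<1$, $A_1>0$, $A_2\ge0$ and $a_1<1$.

(C2) $c_t>0$, $c_t\to0$ and $\sum(a_t/c_t)^2<\infty$.

The first lemma lets us argue path by path.

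**Lemma 1**

Assume the conditions above, and let $\delta>0$. There is $t_0$, independent of $J$, the initial values and the noise distribution, such that the following holds on an event $\mathcal E$ of probability at least $0.9$. For $t\ge t_0$ we have $\|N_t\|\le\delta$. Moreover, whenever $t_0\le s<t$, $\beta>0$ and $\beta/j\le w_j\le1$ for $s\le j<t$,

$$\sum_{j=s}^{t-1}\frac{|\xi_j|}{j}\prod_{i=j+1}^{t-1}(1-w_i)\le\delta+\frac{\sigma+1}{\beta}.\tag{4}$$

**Proof**

Let $\bar\psi_t$ be the mean of the $2n$ noises of step $t$, and let $\Psi_t$ have columns $(\psi_t^{+i}-\psi_t^{-i})/2$. By (A1),

$$|\xi_t-\bar\psi_t|\le Lc_t^2,\qquad N_{t+1}=(1-a_t)N_t+a_t\Psi_t/c_t+a_tO(c_t).$$

The series $\sum a_j\Psi_j/c_j$ and $\sum(|\bar\psi_j|-\mathrm E|\bar\psi_j|)/j$ have independent centered terms with uniformly summable variances. By Kolmogorov's inequality there is $s_0$ such that, with probability at least $0.95$, all their sums over intervals beyond $s_0$ have norm at most $\delta/3$. By summation by parts, this bound survives the insertion of nondecreasing weights in $[0,1]$.

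Hence the noise after $s_0$ contributes at most $\delta/3$ to $N_t$. Since $\sum a_t=\infty$ and $c_t\to0$, the terms $a_tO(c_t)$ contribute at most $\delta/3$ for large $t$. By Markov's inequality, the same holds for the earlier noise, for all large $t$ at once, with probability at least $0.95$.

For Eq. (4), use $|\xi_j|\le\sigma+1+(|\bar\psi_j|-\mathrm E|\bar\psi_j|)$ for large $j$, together with $\sum_jw_j\prod_{i>j}(1-w_i)\le1$. (Q.E.D)

Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ which is 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. For $0<\eta<1$, put $\chi_\eta(r)=\vartheta(2+\eta\log(r/\eta))$. This function is 1 near $r=0$ and vanishes for $r\ge\eta$.

**Lemma 2**

Let $v$ be a smooth map and $\phi$ a smooth function. Suppose that, where $|v|\le1$, the first two derivatives of $v$ are bounded, $\phi=O(|v|^2)$ and $\nabla\phi=O(|v|)$. Then

$$\nabla^2\{\chi_\eta(|v|)\phi\}=\chi_\eta(|v|)\nabla^2\phi+O(\eta).$$

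**Proof**

For $j=1,2$, the $j$-th derivative of $\chi_\eta(|v|)$ is $O(\eta|v|^{-j})$. Apply the product rule. (Q.E.D)

Thus the Hessian of $J+\chi_\eta(|v|)\phi$ is within $O(\eta)$ of a convex combination of the Hessians of $J$ and $J+\phi$.

During the memory time $1/a_t$, the relative change of the gradient is small, but the Hessian can change greatly. This leads to the following system for $X=(z,y)\in\mathbb R^2\times\mathbb R$ and a symmetric positive definite matrix $K$:

$$\dot X=mK^{-1}e^3,\qquad\dot K=I+\nabla^2\varphi(X)-K.\tag{5}$$

Here $m>0$ is a parameter. Put $h(K)=1/(K^{-1})_{33}$. Since $\dot y=m/h(K)>0$, we can regard Eq. (5) as an equation $dY/dy=F(Y,y,m)$ for $Y=(z,K)$. The next lemma is the core of the example. It is proved in the Appendix.

**Lemma 3**

There is an absolute constant $C_0\ge8$ with the following property. For every $\kappa\ge C_0$, there are $m_*>0$ and a smooth function $\varphi$, periodic in $y$ and vanishing for large $|z|$, such that:

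(a) $\frac78I\le I+\nabla^2\varphi\le\frac\kappa4I$.

(b) For $m$ near $m_*$, there is a solution $Y_*(y,m)$ with the period of $\varphi$ which is smooth in $(y,m)$. Its Floquet multipliers lie inside the unit circle.

(c) Let $h_*(y,m)$ be the value of $h(K)$ on this solution, and $\bar h(m)$ its mean in $y$. Then $\bar h(m_*)\ge\kappa/C_0$ and $\bar h'(m_*)>0$.

**Main theorem**

Assume (A1), (A2), (B1), (C1) and (C2).

(i) For every $n$,
$$\limsup_{R\to\infty}\frac{\log T(R)}{\log R}\le\frac{2-\lambda}{1-\lambda+1/\kappa}.$$

(ii) For $n\ge3$ and $\kappa\ge C_0$,
$$\liminf_{R\to\infty}\frac{\log T(R)}{\log R}\ge\frac{2-\lambda}{1-\lambda+C_0/\kappa}.$$

For $n=3$, more is true. Let $\theta$ be smaller than the right-hand side. There is $\sigma_0>0$ such that, for every large $R$, some admissible $J$, $x_1$, $H_1$ with $|x_1-x_*|\le R$ give
$$\mathrm P(|x_t-x_*|>1\text{ for all }t\le R^\theta)\ge0.8$$
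under every noise which satisfies (B1) with $\sigma_0$ in place of $\sigma$.

(iii) For $n=1$, $\ \log T(R)/\log R\to2\kappa/(\kappa+1)$.

**Proof**

We take $x_*=0$, $J(0)=0$, a small $\delta>0$ and then a large $R$. Positive constants $C$, and those in $O(\cdot)$, do not depend on $\delta$ or $R$. Constants $M$, and those in $\asymp$, may depend on $\delta$ but not on $R$.

Enlarge $t_0$ so that $a_t\le\delta$ and $1/(ta_t)\le\delta$ for $t\ge t_0$. Since $h_{\min}I\le G_t\le h_{\max}I$, on $\mathcal E$ we have

$$K_t=H_t,\qquad K_t^{-1}=G_t^{-1}+O(\delta),\qquad|\xi_t|/t=O(\delta)\qquad(t\ge t_0).\tag{6}$$

The last bound is Eq. (4) with a single term.

*Proof of (i).* The matrices $K_t^{-1}$ are always bounded by $\|K_{\min}^{-1}\|$. Hence $|x_{t_0}|\le MR$ with probability at least $0.9$. We work on the intersection of this event with $\mathcal E$.

Put $x_t^+=x_t-t^{-1}K_t^{-1}f(x_t)$. Equation (6) and $|f|^2\ge2h_{\min}J$ give

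$$J(x_t^+)\le(1-2\gamma_0/t)J(x_t),\qquad\gamma_0=1/\kappa-C\delta.\tag{7}$$

The function $\sqrt J$ is Lipschitz and comparable to $|x|$. Thus $\sqrt{J(x_{t+1})}\le(1-\gamma_0/t)\sqrt{J(x_t)}+C|\xi_t|/t$, and Eq. (4) yields

$$|x_t|\le M(1+Rt^{-\gamma_0}).\tag{8}$$

So there is a deterministic $t_1\asymp R^{1/(1-\lambda+\gamma_0)}$ such that $|x_t|\le\delta ta_t$ for $t\ge t_1$. From then on, the lag $\Delta_t=\|G_t-H(x_t)\|$ satisfies

$$\Delta_{t+1}\le(1-a_t)\Delta_t+L|x_{t+1}-x_t|\le(1-a_t)\Delta_t+C\delta a_t+C|\xi_t|/t.$$

Equation (4) with $\beta=1/\delta$ gives $\Delta_t\le C\delta$ for $t\ge2t_1$. The Hessian is then $K_t+O(\delta)$ on the segment from $x_t$ to $x_t^+$, so that

$$|f(x_{t+1})|\le\Bigl(1-\frac{1-C\delta}{t}\Bigr)|f(x_t)|+C|\xi_t|/t.$$

Since $|x_{2t_1}|\le Mt_1^{1-\lambda}$, we obtain $|x_{t_2}|\le M$ at a deterministic time $t_2\asymp t_1^{1+(1-\lambda)/(1-C\delta)}$.

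It remains to pass from radius $M$ to radius 1. On the whole probability space, let $I_t$ be the indicator that $|x_{t_2}|\le M$ and $\|N_s\|\le\delta$ for $t_2\le s\le t$. It is determined before the observations of step $t$. The conditional mean of $\xi_t$ is $O(c_t^2)$, so Eq. (7) gives

$$\mathrm E\{I_{t+1}J(x_{t+1})\}\le(1-\gamma_0/t)\,\mathrm E\{I_tJ(x_t)\}+C(c_t^4+1/t)/t.$$

Hence $\mathrm E\{I_tJ(x_t)\}\le M(t_2/t)^{\gamma_0}+o(1)$ as $R\to\infty$, uniformly in $t\ge t_2$. Since $\mathrm P(I_t=1)\ge0.8$, Markov's inequality gives $T(R)\le Mt_2$. Let $\delta\to0$.

*Proof of (ii).* Let $n=3$. Multiplying $J$, the noise, $H_1$ and $K_{\min}$ by one constant does not change $x_t$. We may therefore take $h_{\min}=1/2$ and $h_{\max}=\kappa/2$. With the notation of Lemma 3, put

$$\gamma=1/\bar h(m_*)\le C_0/\kappa,\qquad p=(1-\lambda)/\gamma.$$

*Step 1. The function.* Write $x=(x',r)\in\mathbb R^2\times\mathbb R$. For $r>0$ define

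$$\ell(r)=r(r/R)^p,\qquad X(x)=\Bigl(-\frac{x'}{\ell(r)},\ \frac{(R/r)^p}{p}\Bigr),\qquad\Theta(x)=\ell(r)^2\varphi(X(x)),$$

and put $\Theta=0$ for $r\le0$. Where $0<r\le R$ and $x'/\ell$ is bounded, we have $\ell\nabla X=-I+O(\ell/r)$ and $\ell^j\nabla^jX=O(\ell/r)$ for $j=2,3$. Therefore, for $0<r\le R$,

$$\nabla^j\Theta=O(\ell^{2-j})\quad(0\le j\le3),\qquad\nabla^2\Theta=(\nabla^2\varphi)(X)+O(\ell/r).\tag{9}$$

Define $r_-$ by $\ell(r_-)=\ell_0$, and let

$$J_0(x)=\tfrac12|x|^2+\vartheta\Bigl(\frac r{r_+R}\Bigr)\Bigl\{1-\vartheta\Bigl(\frac r{r_-}\Bigr)\Bigr\}\Theta(x).$$

On the support of the last term, $\ell/r\le(2r_+)^p$. By Eq. (9) and Lemma 3(a), we can fix a small $r_+$, independent of $\delta$, $\ell_0$ and $R$, so that

$$\tfrac34I\le\nabla^2J_0\le\tfrac\kappa3I,\qquad|\nabla J_0(x)-x|\le|x|/(10\kappa).\tag{10}$$

We then fix $\ell_0\ge1/\delta$ so large that $\nabla^2J_0$ is $L/2$-Lipschitz. Note that $r_-\asymp R^{p/(1+p)}$.

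*Step 2. The first $t_0$ steps.* Let $\bar J$ be given by the formula for $J_0$ with $R=1$ and without the factor in braces. It is of class $C^1$. Away from 0 it is smooth and satisfies Eq. (10). Also $J_0(x)=R^2\bar J(x/R)$ for $|x|\ge Cr_-$.

Put $\bar y=m_*t_0a_{t_0}/p$ and $(\bar z,\bar K)=Y_*(\bar y,m_*)$. Define $\bar x_{t_0}$ by $X(R\bar x_{t_0})=(\bar z,\bar y)$. This point does not depend on $R$. The matrix $\bar K$ obeys the bounds of Lemma 3(a), since it is a weighted average of $I+\nabla^2\varphi$ along the periodic solution. Let

$$\bar G_1=h_{\max}I,\qquad\bar G_{t+1}=(1-a_t)\bar G_t+a_t\bar K.$$

For $t_0$ large enough, $\|\bar G_{t_0}-\bar K\|\le\delta$.

The spectrum of $t^{-1}\bar G_t^{-1}$ lies in $[2/(\kappa t),\min(2/t,2/3)]$. By Eq. (10), the map $x\mapsto x-t^{-1}\bar G_t^{-1}\nabla\bar J(x)$ strictly decreases the norm of every $x\ne0$. It is also onto. Indeed, a preimage of $x^\circ$ is a fixed point of

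$$x\mapsto(I-t^{-1}\bar G_t^{-1})^{-1}\{x^\circ+t^{-1}\bar G_t^{-1}(\nabla\bar J(x)-x)\}.$$

The right-hand side has norm at most $3|x^\circ|+|x|/2$, so Brouwer's theorem applies. Taking successive preimages of $\bar x_{t_0}$, we obtain points with $|\bar x_1|>\dots>|\bar x_{t_0}|$.

For $t<t_0$, use Lemma 2 with $v=x-\bar x_t$ and a quadratic $\phi$ to change the Hessian of $\bar J$ at $\bar x_t$ into $\bar K$. The gradient there is unchanged. For small $\eta$, the corrections have disjoint compact supports in $\{|x|>|\bar x_{t_0}|\}$, and the Hessian stays between $I/2$ and $\kappa I/2$. Let $\Xi$ be their sum, and set

$$J(x)=J_0(x)+R^2\Xi(x/R),\qquad x_1=R\bar x_1,\qquad H_1=h_{\max}I.$$

For large $R$, (A1) and (A2) hold and $x_*=0$.

Near the points $R\bar x_t$, the third derivatives of $J$ are at most $M/R$. By continuity over finitely many steps, $(x_t/R,G_t)$ is as close as we wish to $(\bar x_t,\bar G_t)$ for $t\le t_0$, provided that $R$ is large and the noises before step $t_0$ are below a threshold independent of $R$. For small $\sigma_0\le\sigma$, the latter event has probability at least $0.9$. We work on its intersection with $\mathcal E$.

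Outside the supports of the corrections, Eqs. (6) and (10) give $|x_{t+1}|\le(1-1/(\kappa t))|x_t|+C|\xi_t|/t$. Thus

$$|x_t|\le(s/t)^{1/\kappa}|x_s|+C\qquad(t\ge s\ge t_0).\tag{11}$$

By induction, Eq. (11) also shows that the iterates never return to those supports.

*Step 3. The iterates follow the helix.* Write $x_t=(x_t',r_t)$ and $X_t=X(x_t)=(z_t,y_t)$. Put $Y_t=(z_t,G_t)$, $h_t=h(G_t)$ and

$$m_t=\frac{r_t}{ta_t\ell(r_t)}=\frac{(R/r_t)^p}{ta_t},\qquad l_t=\log\frac{m_t}{m_*}.\tag{12}$$

By Lemma 3(b), there is a smooth periodic family of inner-product norms $|\cdot|_y$ in which the linearization at $Y_*(\cdot,m_*)$ contracts at a uniform rate. Let $E_t=|Y_t-Y_*(y_t,m_t)|_{y_t}$. By Step 2, $E_{t_0}+|l_{t_0}|=O(\delta)$.

Let $t_1$ be the first $t\ge t_0$ with $r_t<2r_-$. We claim that

$$E_t+|l_t|=O(\delta)\qquad(t_0\le t\le t_1).\tag{13}$$

Suppose that $E$ and $|l|$ have stayed below a small constant $\varepsilon_1$, independent of $\delta$, up to a time $t<t_1$. Then $\ell(r_t)/r_t=O(\delta)$, so both cutoff factors in $J_0$ equal 1 at $x_t$. By Eq. (9), $f(x_t)=r_t\{e^3+O(\delta)\}$.

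Put $n_t=\delta(a_t+|\xi_t|/t)$. Equations (3), (6), (9) and $\ell(r_t)\ge1/\delta$ give

$$\begin{aligned}X_{t+1}-X_t&=a_tm_tG_t^{-1}e^3+O(n_t),\\G_{t+1}-G_t&=a_t\{I+\nabla^2\varphi(X_t)-G_t\}+O(n_t),\\l_{t+1}-l_t&=\frac pt\Bigl(\frac1{h_t}-\gamma\Bigr)+O\Bigl(\delta\frac{1+|\xi_t|}t\Bigr).\end{aligned}\tag{14}$$

In particular, $m_{t+1}-m_t=O(n_t)$.

Up to $O(n_t)$, the first two lines are an Euler step for $dY/dy=F(Y,y,m_t)$ of length $a_tm_t/h_t$. On the segment from $Y_t$ to $Y_*(y_t,m_t)$, the Jacobian of $F$ is within $O(\varepsilon_1)$ of the contracting one. Therefore

$$E_{t+1}\le(1-a_t/C)E_t+Cn_t.$$

By Eq. (4), $E=O(\delta)$ up to time $t+1$.

The term $1/h_t$ in Eq. (14) oscillates, and we average it. Let $W(y,m)$ be a smooth periodic solution of $\partial_yW=(1-h_*/\bar h)/m$, and put $W_t=W(y_t,m_t)$. Since $h_t=h_*(y_t,m_t)+O(\delta)$,

$$W_{t+1}-W_t=a_t\{1/h_t-1/\bar h(m_t)\}+O(n_t).$$

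Consequently $\hat l_t=l_t-pW_t/(ta_t)=l_t+O(\delta)$ satisfies

$$\hat l_{t+1}-\hat l_t=\frac pt\Bigl(\frac1{\bar h(m_t)}-\frac1{\bar h(m_*)}\Bigr)+O\Bigl(\delta\frac{1+|\xi_t|}t\Bigr).$$

Because $\bar h'(m_*)>0$, it follows that

$$|\hat l_{t+1}|\le\Bigl(1-\frac1{Ct}\Bigr)|\hat l_t|+C\delta\frac{1+|\xi_t|}t.$$

Equation (4) gives $l_{t+1}=O(\delta)$. For small $\delta$ both bounds are below $\varepsilon_1$, and induction proves Eq. (13).

By Eqs. (12) and (13), $r_t\asymp Rt^{-\gamma}$ for $t_0\le t\le t_1$. Hence

$$t_1\asymp R^{1/(1-\lambda+\gamma)},\qquad r_-\asymp R^{(1-\lambda)/(1-\lambda+\gamma)}.\tag{15}$$

*Step 4. The remaining distance.* Let $t_2$ be the first $t\ge t_0$ with $|x_t|\le r_-/2$. Then $t_2\ge t_1$, and $|x_{t_2}|\ge r_-/4$ by Eq. (6). By Eq. (11), $|x_t|<r_-$ for $t\ge t_2$. So $f(x_t)=x_t$, $H(x_t)=I$ and

$$|x_{t+1}|\ge(1-\|K_t^{-1}\|/t)|x_t|-C|\xi_t|/t.$$

Here $\|K_t^{-1}\|\le3$ for $t\ge t_2$, and $\|K_t^{-1}\|\le1+C\delta$ for $t\ge2t_2$. Equation (4) gives

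$$|x_t|\ge C^{-1}r_-(t_2/t)^{1+C\delta}-C\qquad(t\ge t_2).$$

Thus, with probability at least $0.8$, we have $|x_t|>1$ for all $t\le M^{-1}t_1r_-^{1/(1+C\delta)}$. The initial distance is a constant multiple of $R$, which does not affect the exponent. As $\delta$ is arbitrarily small, Eq. (15) proves both assertions for $n=3$.

For $n>3$, add half the squared norm of the further coordinates to $J$, start them at 0, and take zero noise. These coordinates stay at 0 and $H_t$ stays block diagonal, so the same proof applies.

*Proof of (iii).* By Eq. (8), $|x_t|\le\delta t$ from a time $t_1\asymp R^{1/(1+\gamma_0)}$ on. Then

$$|f(x_{t+1})|\le\Bigl(1-\frac{H(x_t)/G_t-C\delta}t\Bigr)|f(x_t)|+C|\xi_t|/t.$$

Since all quantities are scalars,

$$\frac{H(x_t)}{G_t}=1+\frac1{a_t}\Bigl(\frac{G_{t+1}}{G_t}-1\Bigr)\ge1+\frac1{a_t}\log\frac{G_{t+1}}{G_t}.$$

The sequence $1/(ta_t)$ decreases and $\log G_t$ is bounded. Summation by parts shows that the product of the contraction factors from $s$ to $t$ is at most $C(s/t)^{1-C\delta}$. By Eq. (4), $|x_{t_2}|\le M$ at a time $t_2\asymp t_1^{1+1/(1-C\delta)}$. The last paragraph of the proof of (i) now gives the upper bound.

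For the lower bound, take $h_{\min}<h'<h''<h_{\max}$ and $\gamma=h'/h''$. By Lemma 2 and a dilation, there are $\ell_0\ge\sup c_t$ and a smooth $\phi$ supported in $[-\ell_0,\ell_0]$ such that

$$h_{\min}\le h'+\phi''\le h_{\max},\qquad|\phi'''|\le L,\qquad\phi(v)=\tfrac12(h''-h')v^2\ \text{ for }|v|\le\sup c_t.$$

Let $\bar x_1=R$ and $\bar x_{t+1}=(1-\gamma/t)\bar x_t$. Let $t_1$ be the last $t$ with $\bar x_t-\bar x_{t+1}\ge3\ell_0$. Then $t_1\asymp\bar x_{t_1+1}\asymp R^{1/(1+\gamma)}$. Take zero noise, $x_1=R$, $H_1=h''$ and

$$J(x)=\tfrac12h'x^2+\sum_{t\le t_1}\phi(x-\bar x_t).$$

Then $x_t=\bar x_t$ for $t\le t_1+1$. Afterwards all observation points lie outside the supports of the added terms, $H_t\ge h'$, and $(1-1/t)x_t\le x_{t+1}\le x_t$. Hence $x_t>1$ up to a time of order $t_1^2$. Let $\gamma\to1/\kappa$. (Q.E.D)

## 4. Conclusion

For $n\ge3$ and power-law forgetting with $1/2<\lambda<1$, the transit exponent tends to $(2-\lambda)/(1-\lambda)$ as $\kappa\to\infty$. This limit is finite, but it always exceeds 3. In one dimension the exponent is below 2.

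The theorem also shows the cost of condition (C8) of Reference 4), which we did not assume. It requires $1-\lambda<k_{\min}/k_{\max}$, where $k_{\min}$ is the least eigenvalue of $K_{\min}$ and $k_{\max}$ is an eventual bound on $\|H_t\|$. If this is to hold throughout the class (A1), then $1-\lambda<1/\kappa$. For $n\ge3$ and $\kappa\ge C_0$, the exponent is then at least $\kappa/(1+C_0)$. This is the same order as for the constant gain $h_{\max}I$. Within (C1), an exponent bounded in $\kappa$ therefore requires giving up (C8).

The lower bounds concern the procedure (1), (2), and not all algorithms. We have not determined the best $C_0$, or whether (i) is sharp for $n=2$.

## Appendix

**Proof of Lemma 3**

Symbols introduced here are local to the Appendix. For $0<q\le1$, we construct $\Phi=|z|^2/2+qy^2/2+\varphi$ and study Eq. (5) with $\nabla^2\Phi$ in place of $I+\nabla^2\varphi$. At the end we rescale $y$.

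A prime denotes $d/dy$ along a solution, and $\langle\cdot\rangle$ denotes the mean over a period. We choose three small numbers $g$, $\varepsilon$, $\eta$ in this order. Only $\eta$ depends on $q$.

*Step 1. Coordinates.* Let $k$ be the upper left $2\times2$ block of $K$. Put $D=\dot y=m/h$, $u=z'$, $U=(u,1)$ and $P=U^\top\nabla^2\Phi\,U$. Then $KU=he^3$, so for fixed $m$ the triple $(k,u,D)$ is a system of coordinates for $K$. Differentiating $KU=he^3$ gives

$$\dot he^3-K(\dot u,0)=\nabla^2\Phi\,U-he^3.$$

We take the first two components of this identity, and also its inner product with $U$. Equation (5) becomes

$$z'=u,\qquad Dku'=-(\Phi_z)',\qquad Dk'=\Phi_{zz}-k,\qquad D'=1-PD/m.\tag{A.1}$$

Dividing the last equation by $D$, we see that every periodic solution satisfies

$$\langle h\rangle=\langle P\rangle.\tag{A.2}$$

*Step 2. A periodic solution.* Let $z_*(y)$ be a fixed non-circular ellipse, parametrized by arc length. Let $\tau$ be its tangent, $\nu$ its inner normal and $\rho>0$ its curvature, so that $\tau'=\rho\nu$ and $\nu'=-\rho\tau$.

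Since $\rho$ is not constant, a suitable multiple $\alpha$ of $\rho-\langle\rho\rangle$ satisfies

$$\langle\alpha\rangle=0,\qquad\langle\rho(\alpha+3)\rangle=0.$$

This would be impossible on a circle. The second identity gives a periodic $\beta$ with $\beta'+\rho\alpha=-3\rho$. The first gives a smooth compactly supported $\phi_1$ on $\mathbb R^2$ with $\nabla\phi_1(z_*)=\alpha\tau+\beta\nu$: near the ellipse, put $\phi_1(z_*(y)+r\nu(y))=\int_0^y\alpha+r\beta(y)$.

Define

$$\Phi_0=\tfrac12|z|^2+\varepsilon\phi_1(z)+\tfrac12qy^2.$$

Our $\Phi$ will have the same gradient as $\Phi_0$ on the helix $(z_*(y),y)$. With $b=\alpha'-\rho\beta$, we then have along the helix

$$u=\tau,\qquad w:=(\Phi_z)'=(1+\varepsilon b)\tau-3\varepsilon\rho\nu,\qquad P=1+q+\varepsilon b.$$

Take $m_*=\varepsilon(1+q)$. The last equation of (A.1) has the periodic solution

$$D(y)=\varepsilon\int_0^\infty\exp\Bigl\{-s-\frac\varepsilon{1+q}\int_0^sb(y-\varepsilon s_1)\,ds_1\Bigr\}ds=\varepsilon\{1+O(\varepsilon)\}.$$

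Here and in the rest of Step 2, the estimates are uniform in $q$ and also hold after differentiation in $y$.

Put $\omega=D\rho$, and let $S$ be the matrix with columns $\omega\tau$ and $\nu$. Then

$$DS'=S\{\Omega+O(\varepsilon)\},\qquad\Omega=\begin{pmatrix}0&-1\\0&0\end{pmatrix}.$$

Define the positive definite matrix $k(y)$ by

$$S^\top kS=\begin{pmatrix}1&-1-\varepsilon b\\-1-\varepsilon b&3\varepsilon/D\end{pmatrix}=k_0+O(\varepsilon),\qquad k_0=\begin{pmatrix}1&-1\\-1&3\end{pmatrix}.$$

Since $Du'=\omega Se^2$, the equation $Dku'=-w$ holds exactly. Put $B=k+Dk'$. Then

$$S^\top BS=k_0-\Omega^\top k_0-k_0\Omega+O(\varepsilon)=I+O(\varepsilon).\tag{A.3}$$

Now let $v=z-z_*(y)$ and $\Phi=\Phi_0+\chi_\eta(|v|)\phi$. Here $\phi$ is a sum of a quadratic and a cubic form in $v$, whose periodic coefficients are chosen so that, on the helix,

$$\Phi_{zz}=B,\qquad D\omega\,\Phi_{zzz}[S\zeta,S\zeta,S\zeta]=-3g\zeta_1\zeta_2^2\quad(\zeta\in\mathbb R^2).$$

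Then $(z_*,\tau,k,D)$ solves Eq. (A.1) with $m=m_*$.

*Step 3. Stability.* We mark first variations at fixed $y$ by a tilde, and write

$$\tilde z=D\omega S\zeta,\quad\tilde u=\omega S\xi,\quad\tilde k=S^{-\top}\Lambda S^{-1},\quad\tilde D=Dd,\quad\tilde m=m_*\mu.$$

The variation of $(\Phi_z)'$ is $(B\tilde z)'$. The variation of $P$ is

$$\tilde P=2w\cdot\tilde u+\tilde z\cdot(w'-Bu').\tag{A.4}$$

By Step 2,

$$S^\top w=O(\varepsilon),\qquad S^\top w'=\rho e^2+O(\varepsilon),\qquad S^\top Bu'=\rho e^2+O(\varepsilon).\tag{A.5}$$

Thus $\tilde P=O(\varepsilon^2)(|\zeta|+|\xi|)$.

Let a dot denote $D\,d/dy$, with the unperturbed $D$. Up to $O(\varepsilon)$ errors in the coefficients, the linearization of Eq. (A.1) is the constant system

$$\begin{aligned}&\dot\zeta+\Omega\zeta=\xi,\\&k_0(\dot\xi+\Omega\xi)+\dot\zeta-\Omega^\top\zeta+(\Lambda+dk_0)e^2=0,\\&\dot\Lambda+\Lambda-\Omega^\top\Lambda-\Lambda\Omega+d(I-k_0)=-g\begin{pmatrix}0&\zeta_2\\\zeta_2&\zeta_1\end{pmatrix},\\&\dot d+d=\mu.\end{aligned}\tag{A.6}$$

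The errors do not depend on $\eta$, because $\chi_\eta=1$ near the helix.

Let $\mu=0$. For $g=0$, the variables $(\Lambda,d)$ contribute the eigenvalue $-1$ four times. The other eigenvalues are the roots of

$$\det\{k_0(sI+\Omega)^2+sI-\Omega^\top\}=\det\begin{pmatrix}s^2+s&-s^2-2s\\1-s^2&3s^2+3s\end{pmatrix}=2s(s+1)(s^2+s+1).$$

So seven eigenvalues have negative real parts, and one is a simple zero.

For $g>0$, eliminating $(\Lambda,d)$ at $s=0$ gives $\Lambda_{11}=0$, $\Lambda_{12}=-g\zeta_2$ and $\Lambda_{22}=-g\zeta_1+2g\zeta_2$. The monic characteristic polynomial therefore has constant term

$$\frac12\det\begin{pmatrix}0&-g\\1-g&2g\end{pmatrix}=\frac{g(1-g)}2>0.$$

For small $g$, the eigenvalue near zero is thus negative. Fix such a $g$.

A quadratic Lyapunov function for Eq. (A.6) remains one for the exact linearization when $\varepsilon$ is small. Hence the Floquet multipliers lie inside the unit circle. The implicit function theorem continues the periodic solution to $m$ near $m_*$, which proves (b).

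*Step 4. Dependence on $m$.* The derivative of this solution with respect to $\log m$ is the periodic solution of the linearization with $\mu=1$. By the same Lyapunov function, it is within $O(\varepsilon)$ of the stationary solution of Eq. (A.6).

In the stationary solution, $d=1$, $\Omega\xi=0$, $\Lambda_{11}=0$ and $\Lambda_{12}=-g\zeta_2-1$. The first component of the second equation reads $\Lambda_{12}=1$. Hence $\zeta_2=-2/g$.

We average Eq. (A.4) and integrate by parts, using $\tilde u=\tilde z'$. With Eqs. (A.2) and (A.5), this gives

$$m_*\frac{d\bar h}{dm}(m_*)=-\langle\tilde z\cdot(w'+Bu')\rangle=\frac{4\varepsilon^2}g\langle\rho^2\rangle+O(\varepsilon^3)>0.$$

Also $\bar h(m_*)=1+q+O(\varepsilon)\ge1/2$.

*Step 5. Convexity and rescaling.* Let $Q=\mathrm{diag}(1,1,q)$. Write an arbitrary vector as $(S\zeta,0)+rU$. By Eqs. (A.3) and (A.5), the quadratic form $\nabla^2\Phi$ on the helix takes at this vector the value

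$$\zeta^\top S^\top BS\zeta+2r\,\zeta^\top S^\top w+Pr^2=\{1+O(\varepsilon)\}\{|\zeta|^2+(1+q)r^2\}.$$

The value of $Q$ is $(r+\omega\zeta_1)^2+\zeta_2^2+qr^2$.

We now fix $\varepsilon$ small, independently of $q$. Then $\nabla^2\Phi$ on the helix, and $\nabla^2\Phi_0$ everywhere, lie between $\frac{15}{16}Q$ and $(C_1-1)I$ for an absolute constant $C_1>1$. By Lemma 2, for small $\eta$,

$$\tfrac78Q\le\nabla^2\Phi\le C_1I\quad\text{everywhere.}$$

Finally, replace $X$ by $Q^{1/2}X$, $K$ by $Q^{-1/2}KQ^{-1/2}$, and $m$ by $m/\sqrt q$. The system takes the form (5), the Hessian lies between $\frac78I$ and $(C_1/q)I$, and $h$ is divided by $q$. Taking $q=4C_1/\kappa$ and $C_0=8C_1$, we obtain (a) and (c). (Q.E.D)
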